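\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cov}{\mathsf{cov}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pcks}{\textsf{PC$k$S}\xspace}

\begin{document}

\title{Replacing a Lottery by One Solution in\\ Colorful Priority $k$-Supplier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Priority Colorful $k$-Supplier} problem every client has its own radius and one of $c$ colors, and $k$ facilities must cover enough clients of each color. A lottery over sets of $k$ facilities can balance the colors, in expectation, in ways that no single set can. We ask how many extra centers, and how much dilation of the radii, one fixed set needs in order to give every color its expected coverage.

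There is a sharp threshold at dilation $3$. Below $3$, already two colors can force $k/2$ extra centers. At $3$, we prove that $2c-1$ extra centers suffice for every $k$ and arbitrary radii, while $c-1$ can be necessary at any dilation. The upper bound holds for every solution of the natural LP. It lowers the bicriteria integrality gap of Chekuri and Song from $17$ to the optimal value $3$, with the same $k+2c-1$ centers. The proof is topological. It gives an optimal polynomial-time bicriteria estimate of the objective value, but not a polynomial-time method for finding the centers.
\end{abstract}

\section{Introduction}
An instance of $k$-Supplier consists of facilities $F$ and clients $C$ in a metric space. One opens $k$ facilities, called centers, so that the farthest client is as close to them as possible. Hochbaum and Shmoys~\cite{HS86} showed that the best approximation ratio is $3$ unless $P=NP$. In the priority version, which goes back to Plesn\'ik~\cite{Ple87}, each client $v$ has a radius $r_v$. A set $S\subseteq F$ covers $v$ \emph{with dilation $\alpha$} if $d(v,S)\le\alpha r_v$. Bajpai et al.~\cite{BCCN21} combined priorities with outliers and gave a $9$-approximation, which Chekuri and Song~\cite{CS24} improved to $1+3\sqrt3$.

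Once outliers are allowed, a solution may neglect an entire group of clients. Two remedies have been studied. The \emph{colorful} model~\cite{BIPV19,JSS22,AAKZ22} divides the clients into $c$ colors and imposes a coverage requirement on each. The \emph{lottery} model~\cite{HPST19,HLPST19} draws the centers at random and promises each client a probability of being covered. Chekuri and Song introduced the colorful problem with priorities, \emph{Priority Colorful $k$-Supplier} (\pcks). They rounded its LP with dilation $17$ and $k+2c-1$ centers, and asked whether $17$ can be lowered. For equal radii, the rounding of Bandyapadhyay et al.~\cite{BIPV19} uses $k+c-1$ centers, with dilation $2$ for $k$-Center and $3$ in the supplier setting.

Facilities are usually built only once, and a lottery that is fair to the colors on average may be unfair in every outcome. This leads to a question that compares the two remedies.
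\begin{quote}
\emph{Given a lottery over sets of $k$ centers, what does it cost, in dilation and in extra centers, to give every color its expected coverage with one fixed set?}
\end{quote}
The question concerns existence, and it is nontrivial even with unlimited computation. We have not found it in the literature. Any rounding of the LP gives an upper bound, and the best one we know of for general radii follows from~\cite{CS24}.

\paragraph{Results and ideas:} We determine the dilation exactly, and the number of extra centers up to a factor of about two.
\begin{itemize}
\item Dilation $3$ and $k+2c-1$ centers suffice to match any lottery, and indeed any LP solution (Theorem~\ref{thm:main}). The colors may overlap and carry weights.
\item With dilation below $3$, two colors can require $3k/2$ centers. With any dilation, $c$ colors can require $k+c-1$ centers (Theorem~\ref{thm:lower}).
\end{itemize}
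Thus arbitrary priorities cost nothing in dilation. The upper bound extends to a knapsack constraint and to arbitrary monotone connection costs. With two more centers, it can be combined with a probability guarantee for every individual client. Table~\ref{tbl:results} compares the bounds. Unlike the earlier roundings, ours is not known to run in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Prior} & \textbf{This paper}\\
\hline
Equal radii & $(3,\,k+c-1)$~\cite{BIPV19} & \\
\hline
Arbitrary radii & $(17,\,k+2c-1)$~\cite{CS24} & $(3,\,k+2c-1)$\\
\hline
Group costs $\sum_v d(v,S)^q$ & $((5+2\sqrt6)^q,\,k+c)$~\cite{GSV22} & $(3^q,\,k+2c-1)$\\
\hline
\end{tabular}
\caption{Pairs (dilation or cost factor, number of centers) that suffice to match a lottery for $c$ groups. The prior bounds come from polynomial-time LP roundings; ours are existential.}
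\label{tbl:results}
\end{table}

We put a price on each color and on opening a facility, and we build a dual solution greedily in Plesn\'ik's order of increasing radius. As in Jain and Vazirani~\cite{JV01}, and the variant with penalties of Charikar et al.~\cite{CKMN01}, the fully paid facilities form a conflict graph. At dilation $3$, every maximal independent set of this graph matches the LP on a price-weighted average of the constraints. We want to vary the prices until all constraints hold together. Archer, Rajagopalan and Shmoys~\cite{ARS03} used continuity in a single price to bound the integrality gap of $k$-Median, also without a polynomial running time. Here the prices have $c$ degrees of freedom.

The obstacle is that maximal independent sets cannot be changed gradually: $K_{t,t}$ has only two, and they are disjoint. We therefore consider runs of the greedy independent set algorithm that keep up to $c$ alternatives open, and that may stop $c$ facilities short of a complete solution. We show that these runs form a $(c-1)$-connected space, which is enough to apply the KKM lemma. Each of the two relaxations costs $c$ centers. Combining Sperner-type lemmas with complexes of independent sets is an idea of Aharoni and Haxell~\cite{AH00} and Meshulam~\cite{Mes01}. Our space of runs is a variant of the Hom complexes studied in~\cite{BK06}.

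\paragraph{Organization:} Section~\ref{sec:prelims} fixes notation, states the topological tools and treats two colors as a warm-up. Section~\ref{sec:pcks} proves the main theorem. Section~\ref{sec:fair} derives the extensions, and Section~\ref{sec:lower} gives the lower bounds. Open problems are in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelims}
The sets $F\neq\emptyset$ and $C$ are finite, and $k,c\ge1$ are integers. Clients may share a location, and radii may be zero. Let $B_v=\{f\in F:d(v,f)\le r_v\}$. For $S\subseteq F$, let $N_\alpha(S)=\{v\in C:d(v,S)\le\alpha r_v\}$ be the set of clients that $S$ \emph{$\alpha$-covers}. A \emph{color} is a weight function $a_i:C\to\R_{\ge0}$, and $a_i(W)=\sum_{v\in W}a_i(v)$. In~\cite{CS24} the $a_i$ are the indicator functions of a partition of $C$.

\begin{definition}[Priority Colorful $k$-Supplier]
Given a metric on $F\cup C$, radii $r_v$, colors $a_1,\dots,a_c$, requirements $m_1,\dots,m_c$ and a bound $k$, find $S\subseteq F$ with $|S|\le k$ that minimizes $\alpha$ subject to $a_i(N_\alpha(S))\ge m_i$ for all $i$. The optimum is denoted by $\mathrm{OPT}(k)$.
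\end{definition}

For $x\in\R^F_{\ge0}$ put $\cov_x(v)=\min(1,x(B_v))$. The natural relaxation for $\alpha=1$ is
\begin{equation}
x\ge0,\qquad x(F)\le k,\qquad \sum_{v\in C}a_i(v)\,\cov_x(v)\ge m_i\quad(1\le i\le c).\tag{\pcks LP}
\end{equation}

\begin{definition}[Lottery]
A \emph{$k$-lottery} is a random nonempty set $R\subseteq F$ with $|R|\le k$. A set $S$ \emph{matches $R$ with dilation $\alpha$} if $a_i(N_\alpha(S))\ge\E[a_i(N_1(R))]$ for every $i$.
\end{definition}

The marginals $x_f=\Pr[f\in R]$ satisfy $x(F)\le k$ and $\cov_x(v)\ge\Pr[v\in N_1(R)]$. So they solve the LP with $m_i=\E[a_i(N_1(R))]$.

A space is \emph{$(c-1)$-connected} if it is nonempty and, for $1\le j\le c$, every continuous map into it from the boundary of a $j$-simplex extends to the simplex. This property is invariant under homotopy equivalence. A finite poset is given the topology of its complex of chains. For the poset of nonempty cells of a polyhedral complex, this is the barycentric subdivision of that complex. We use four standard facts; see~\cite{Bjo95} for the first three.
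\begin{enumerate}
\item[(T1)] A finite polyhedral complex is $(c-1)$-connected if and only if its $c$-skeleton is.
\item[(T2)] If $\rho:P\to P$ is order-preserving and $\rho(z)\le z$ for all $z$, then $P$ is homotopy equivalent to $\rho(P)$. A poset with a greatest element is contractible.
\item[(T3)] (Quillen's fiber lemma.) An order-preserving map $\pi:P\to Q$ of finite posets is a homotopy equivalence if $\{z\in P:\pi(z)\ge b\}$ is contractible for every $b\in Q$.
\item[(T4)] (KKM lemma~\cite{KKM29}.) Let $\Delta=\{(z_0,\dots,z_c)\ge0:\sum_iz_i=1\}$, and let $L_0,\dots,L_c\subseteq\Delta$ be closed. If every $z\in\Delta$ lies in some $L_i$ with $z_i>0$, then $\bigcap_iL_i\ne\emptyset$.
\end{enumerate}

Lotteries with two colors can be handled without topology, and we start with them.

\begin{theorem}
\label{thm:two}
If $c=2$, every $k$-lottery is matched with dilation $3$ by at most $k+1$ centers.
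\end{theorem}
\begin{proof}
The expected coverage vector lies in the convex hull of finitely many points of the plane, one for each outcome. So it is dominated by a mixture of two outcomes, with weights $\theta$ and $1-\theta$. Write each of the two as a list of $k$ entries, repeating facilities if necessary. For each client $1$-covered by both lists, draw an edge between a covering entry of the first list and a covering entry of the second. Choose a maximal matching greedily in order of increasing radius, and extend it arbitrarily to a pairing of the two lists. The edge of a client $v$ meets a chosen edge of some client $u$ with $r_u\le r_v$, and both ends of that edge are within $r_v+2r_u$ of $v$. So any set that meets all $k$ pairs $3$-covers these clients.

Assign each client that is $1$-covered by only one list to a covering entry. Open the entries of pair $j$ to extents $\theta_j$ and $1-\theta_j$, and credit the assigned clients to the same extents. The two requirements become linear inequalities on $[0,1]^k$, and $\theta_j=\theta$ satisfies them. Maximize the credit of the first color subject to the inequality for the second. An optimal vertex has at most one fractional coordinate, so at most $k+1$ entries have positive extent. Open these entries.
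\end{proof}

This argument works because each client is covered either always or by at most one outcome. With three outcomes that is no longer true.

\section{Priority Colorful $k$-Supplier}
\label{sec:pcks}
We allow each facility a cost $\kappa_f\ge0$, since the proof is no longer in that generality. Fix $x\in\R^F_{\ge0}$, and put
\[
K=\sum_f\kappa_fx_f,\qquad m_i=\sum_va_i(v)\,\cov_x(v).
\]
Clients with $B_v=\emptyset$ contribute nothing to $m_i$, and we discard them. Number the other clients so that $u<v$ implies $r_u\le r_v$.

\subsection{Prices and the conflict graph}
A price vector $p\in\Delta$ assigns the price $p_0$ to a unit of cost and the price $p_i$ to color $i$. The value of client $v$ is $w_v=\sum_{i=1}^cp_ia_i(v)$. Going through the clients in order, define
\[
\beta_v=\min\Big\{w_v,\ \min_{f\in B_v}\Big(p_0\kappa_f-\sum_{u<v:\,f\in B_u}\beta_u\Big)\Big\}.
\]
The \emph{load} of $f$ is $\ell_f=\sum_{v:f\in B_v}\beta_v$. By induction, $0\le\beta_v\le w_v$ and $\ell_f\le p_0\kappa_f$. All these quantities are continuous, piecewise linear functions of $p$.

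\begin{definition}[Conflict graph]
A facility $f$ is \emph{tight} at $p$ if $\ell_f=p_0\kappa_f$. The \emph{conflict graph} $G_p$ has the tight facilities as its vertices. Two of them are adjacent if both lie in some $B_u$ with $\beta_u>0$. The set of \emph{blocked} clients is $U_p=\{v:\beta_v<w_v\}$.
\end{definition}

A set $Z$ of vertices \emph{dominates} a graph if every vertex is in $Z$ or has a neighbor in $Z$.

\begin{lemma}
\label{lem:dominate}
If $Z$ dominates $G_p$, then $U_p\subseteq N_3(Z)$.
\end{lemma}
\begin{proof}
Let $v\in U_p$. The minimum defining $\beta_v$ is attained at some $f\in B_v$, so the clients $u\le v$ already put load $p_0\kappa_f$ on $f$. Hence $f$ is tight, and $\beta_u=0$ for every $u>v$ with $f\in B_u$. If $f\in Z$ we are done. Otherwise there are $g\in Z$ and a client $u$ with $f,g\in B_u$ and $\beta_u>0$. Then $u\le v$, and $d(v,g)\le r_v+2r_u\le3r_v$.
\end{proof}

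The next lemma credits an independent set with all blocked clients, whether or not it covers them.

\begin{lemma}
\label{lem:average}
Every independent set $I$ of $G_p$ satisfies
\[
p_0\big(K-\kappa(I)\big)+\sum_{i=1}^cp_i\Big(a_i\big(U_p\cup N_1(I)\big)-m_i\Big)\ \ge\ 0.
\]
\end{lemma}
\begin{proof}
Let $W=U_p\cup N_1(I)$ and $\Gamma=\sum_v(w_v-\beta_v)$. Only blocked clients contribute to $\Gamma$, and they all lie in $W$. A ball $B_v$ with $\beta_v>0$ contains at most one member of $I$. Therefore
\[
\sum_{i=1}^cp_ia_i(W)=\sum_{v\in W}w_v=\Gamma+\sum_{v\in W}\beta_v\ \ge\ \Gamma+\sum_{f\in I}\ell_f=\Gamma+p_0\kappa(I).
\]
Using $\cov_x(v)\le1$ and $\cov_x(v)\le x(B_v)$, we also get
\[
\sum_{i=1}^cp_im_i=\sum_vw_v\cov_x(v)\ \le\ \Gamma+\sum_v\beta_v\,x(B_v)=\Gamma+\sum_f\ell_fx_f\ \le\ \Gamma+p_0K.
\]
Subtract the second inequality from the first.
\end{proof}

\subsection{The complex of greedy runs}
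In this subsection $G$ is any graph with vertex set $V\subseteq F$, possibly empty. Some subsets of $F$ are declared \emph{good}, subject to two conditions.
\begin{enumerate}
\item[(G1)] Every superset of a good set is good.
\item[(G2)] If $Z$ dominates $G$, $I\subseteq Z$ and $|Z\setminus I|\le c$, then $I$ is good.
\end{enumerate}
The symbol $\star$ stands for a step in which no facility is chosen.

\begin{definition}[Legal box]
A \emph{box} of length $t$ is a tuple $b=(F_1,\dots,F_t)$ of nonempty subsets of $F\cup\{\star\}$, called \emph{slots}. Put $\dim b=\sum_j(|F_j|-1)$ and $\supp(b)=\bigcup_jF_j\setminus\{\star\}$. A \emph{corner} of $b$ is a sequence $(f_1,\dots,f_t)\in F_1\times\dots\times F_t$. We also regard a corner as the set of facilities that occur in it. The box is \emph{legal} if
\begin{enumerate}
\item[(a)] $\supp(b)\subseteq V$, and facilities in different slots are distinct and nonadjacent; and
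\item[(b)] whenever a corner has $f_j=\star$, the facilities among $f_1,\dots,f_{j-1}$ form a good set.
\end{enumerate}
\end{definition}

A corner omits at most $|F_j|-1$ facilities of slot $j$. So every corner $I$ of $b$ satisfies
\begin{equation}
\label{eq:corner}
|\supp(b)\setminus I|\le\dim b.
\end{equation}

Let $\Sigma$ be the simplex of probability distributions on $F\cup\{\star\}$. We identify $b$ with the face of $\Sigma^t$ in which the $j$th distribution is supported on $F_j$. This face has dimension $\dim b$. Shrinking slots preserves legality, so the legal boxes of length $t$ form a subcomplex $X_t$ of $\Sigma^t$. Its cells are ordered by slotwise inclusion. Let $n=|F|$.

\begin{lemma}
\label{lem:connected}
The $c$-skeleton of $X_n$ is $(c-1)$-connected. Every corner of a box of $X_n$ is a good independent set.
\end{lemma}
\begin{proof}
Corners are independent by (a). A corner containing $\star$ is good by (b) and (G1). A corner of length $n$ without $\star$ consists of all of $F$. In that case $V=F$, and the corner is good by (G2).

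We show by induction that each $X_t$ is $(c-1)$-connected; the first assertion then follows from (T1). The complex $X_0$ is a point. For $b\in X_t$, let $\Phi(b)$ consist of the vertices of $G$ that are neither in $\supp(b)$ nor adjacent to it, together with $\star$ if all corners of $b$ are good. The boxes of $X_{t+1}$ are exactly the pairs
\[
(b,D)\quad\text{with }b\in X_t\text{ and }\emptyset\ne D\subseteq\Phi(b).
\]
If $b\le b'$ then $\Phi(b')\subseteq\Phi(b)$. Hence $Y=\{b\in X_t:\Phi(b)\ne\emptyset\}$ is a subcomplex of $X_t$.

Every $b\in X_t$ with $\dim b\le c$ lies in $Y$. Indeed, if $\supp(b)$ does not dominate $G$, then $\Phi(b)$ contains a vertex. If it does, then all corners of $b$ are good by \eqref{eq:corner} and (G2), so $\star\in\Phi(b)$. Thus $Y$ and $X_t$ have the same $c$-skeleton, and $Y$ is $(c-1)$-connected by (T1).

Now consider the order-preserving map $\pi:X_{t+1}\to Y$ given by $\pi(b,D)=b$. Fix $b\in Y$, and let $P=\{(b',D)\in X_{t+1}:b'\ge b\}$. Since $\Phi(b')\subseteq\Phi(b)$, the rule $\rho(b',D)=(b,D)$ maps $P$ into itself. It is order-preserving and satisfies $\rho(z)\le z$. Its image has the greatest element $(b,\Phi(b))$, so $P$ is contractible by (T2). By (T3), $X_{t+1}$ is homotopy equivalent to $Y$, which completes the induction.
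\end{proof}

\subsection{Choosing the prices}
Fix a triangulation $\mathcal T$ of $\Delta$ such that every $\beta_v$ is affine on each simplex. For $\sigma\in\mathcal T$, write $G_\sigma$ and $U_\sigma$ for the conflict graph and the blocked clients at the barycenter of $\sigma$. Call $I\subseteq F$ \emph{$\sigma$-good} if
\[
U_\sigma\subseteq N_3(I\cup A)\quad\text{for some }A\subseteq F\text{ with }|A|\le c.
\]
Condition (G1) is immediate, and (G2) for $G_\sigma$ follows from Lemma~\ref{lem:dominate}. Let $X(\sigma)\subseteq\Sigma^n$ be the $c$-skeleton in Lemma~\ref{lem:connected}, formed with $G_\sigma$ and the $\sigma$-good sets.

\begin{lemma}
\label{lem:monotone}
If $\tau$ is a face of $\sigma$, then $U_\tau\subseteq U_\sigma$ and $X(\sigma)\subseteq X(\tau)$.
\end{lemma}
\begin{proof}
The functions $w_v-\beta_v$, $\beta_v$ and $p_0\kappa_f-\ell_f$ are nonnegative and affine on $\sigma$. If one of them vanishes at the barycenter of $\sigma$, it vanishes on all of $\sigma$, and hence on $\tau$. For the first function this gives $U_\tau\subseteq U_\sigma$, so $\sigma$-good sets are $\tau$-good. For the other two it shows that vertices of $G_\sigma$ are vertices of $G_\tau$, and that nonadjacent pairs stay nonadjacent. So every box that is legal for $\sigma$ is legal for $\tau$.
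\end{proof}

The simplices of the barycentric subdivision of $\mathcal T$ correspond to chains $\sigma_0\subsetneq\dots\subsetneq\sigma_j$ in $\mathcal T$, where $j\le c$. Each $z\in\Delta$ lies in the relative interior of exactly one such simplex. Let $\sigma(z)$ be the \emph{smallest} member of its chain.

\begin{lemma}
\label{lem:selection}
There is a continuous map $\xi:\Delta\to\Sigma^n$ with $\xi(z)\in X(\sigma(z))$ for all $z$.
\end{lemma}
\begin{proof}
By induction on $j$, we map the closed simplex of each chain $\sigma_0\subsetneq\dots\subsetneq\sigma_j$ into $X(\sigma_0)$. For $j=0$, choose any point of $X(\sigma_0)$. For $j\ge1$, each proper face corresponds to a subchain. It has already been mapped into some $X(\sigma_h)$, which lies in $X(\sigma_0)$ by Lemma~\ref{lem:monotone}. Since $j\le c$ and $X(\sigma_0)$ is $(c-1)$-connected, the map extends from the boundary to the simplex.
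\end{proof}

\begin{theorem}
\label{thm:knapsack}
For every $x\in\R^F_{\ge0}$ there are sets $I_0\subseteq S\subseteq F$ such that $\kappa(I_0)\le\sum_f\kappa_fx_f$, $|S\setminus I_0|\le2c$, and $a_i(N_3(S))\ge\sum_va_i(v)\,\cov_x(v)$ for every $i$.
\end{theorem}
\begin{proof}
The point $\xi(z)$ is a list of $n$ distributions. Sample from each of them independently, and let $I_z$ be the set of facilities obtained. The law of $I_z$ depends continuously on $z$, and $I_z$ is always independent in $G_{\sigma(z)}$. Define
\[
L_0=\{z:\E[\kappa(I_z)]\le K\},\qquad
L_i=\big\{z:\E\big[a_i\big(U_{\sigma(z)}\cup N_1(I_z)\big)\big]\ge m_i\big\}\quad(1\le i\le c).
\]

\emph{The sets are closed.} For $L_0$ this follows from continuity. Let $i\ge1$, and let points $z'\in L_i$ converge to $z$. When $z'$ is close enough to $z$, the chain of $z'$ contains the chain of $z$, so $\sigma(z')$ is a face of $\sigma(z)$. Lemma~\ref{lem:monotone} gives $U_{\sigma(z')}\subseteq U_{\sigma(z)}$, and hence
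\[
\E\big[a_i\big(U_{\sigma(z)}\cup N_1(I_{z'})\big)\big]\ge m_i.
\]
Letting $z'\to z$ shows that $z\in L_i$.

\emph{The covering condition holds.} Given $z$, let $p$ be the barycenter of $\sigma(z)$. The point $z$ is a convex combination of barycenters in which $p$ has a positive coefficient. So $p_i>0$ implies $z_i>0$. Apply Lemma~\ref{lem:average} to $p$ and $I_z$, and take expectations. Some index $i\in\{0,\dots,c\}$ with $p_i>0$ must have a nonnegative term. For this index, $z\in L_i$ and $z_i>0$.

By (T4) there is a point $z$ in all of $L_0,\dots,L_c$. Put $\sigma=\sigma(z)$. The point $\xi(z)$ lies in a box $b$ of $X(\sigma)$, so $\dim b\le c$ and $I_z$ is always a corner of $b$. Since $z\in L_0$, some corner $I_0$ has $\kappa(I_0)\le K$. By Lemma~\ref{lem:connected} this corner is $\sigma$-good, so $U_\sigma\subseteq N_3(I_0\cup A)$ for some $A$ with $|A|\le c$.

Let $S=\supp(b)\cup A$. By \eqref{eq:corner}, $|S\setminus I_0|\le2c$. Moreover, $N_3(S)$ contains $U_\sigma\cup N_1(I)$ for every corner $I$ of $b$. Since $z\in L_i$, it follows that $a_i(N_3(S))\ge m_i$.
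\end{proof}

\begin{theorem}
\label{thm:main}
If the \pcks LP is feasible, there is a set $S$ of at most $k+2c-1$ facilities with $a_i(N_3(S))\ge m_i$ for all $i$. In particular, every $k$-lottery is matched with dilation $3$ by at most $k+2c-1$ centers.
\end{theorem}
\begin{proof}
Let $x$ be feasible and let $0<\varepsilon<1$. Apply Theorem~\ref{thm:knapsack} to $(1-\varepsilon)x$ with unit costs. Then $|I_0|\le(1-\varepsilon)k$, so $|I_0|\le k-1$ and $|S|\le k+2c-1$. Since $\cov_{(1-\varepsilon)x}\ge(1-\varepsilon)\cov_x$, we have $a_i(N_3(S))\ge(1-\varepsilon)m_i$ for all $i$. There are finitely many sets $S$, so one of them works for arbitrarily small $\varepsilon$.
\end{proof}

If extra centers are forbidden and $k\ge2c$, we can first scale $x$ by $(k-2c+1)/k$. Then at most $k$ centers give every color $i$ a coverage of at least $(1-\frac{2c-1}{k})m_i$ with dilation $3$. The theorem also has a computational consequence.

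\begin{corollary}
\label{cor:estimate}
For feasible \pcks instances with positive radii, and with $c$ part of the input, one can compute in polynomial time a number $\alpha$ such that $\frac13\mathrm{OPT}(k+2c-1)\le\alpha\le\mathrm{OPT}(k)$. Unless $P=NP$, the constant $3$ cannot be lowered.
\end{corollary}
\begin{proof}
Among $0$ and the ratios $d(v,f)/r_v$, take the least $\alpha$ for which the LP with radii $\alpha r_v$ is feasible. The LP is a relaxation, which gives the upper bound. Theorem~\ref{thm:main} gives the lower bound.

For hardness, take two disjoint copies of a Set Cover instance with budget $h$, and put $k=2h$ and $c=1$. Sets become facilities. Elements become clients of radius $1$, all of which must be covered. A set and an element are at distance $1$ if they are incident and $3$ otherwise, and all other distances are $2$. A yes-instance has $\mathrm{OPT}(k)=1$, and a no-instance has $\mathrm{OPT}(k+1)=3$.
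\end{proof}

\section{Group Costs and Individual Guarantees}
\label{sec:fair}
Theorem~\ref{thm:main} places no restriction on the radii. We may therefore copy a client once for each of its distances to the facilities, and control all distance scales together.

\begin{theorem}
\label{thm:costs}
For $1\le i\le c$ and $v\in C$, let $\varphi_{iv}:\R_{\ge0}\to\R$ be nondecreasing. For every $k$-lottery $R$ there is a nonempty set $S$ with $|S|\le k+2c-1$ such that
\[
\sum_v\varphi_{iv}\big(d(v,S)/3\big)\ \le\ \E\Big[\sum_v\varphi_{iv}\big(d(v,R)\big)\Big]\qquad(1\le i\le c).
\]
\end{theorem}
\begin{proof}
Let $\delta_1<\dots<\delta_t$ be the distances from $v$ to the facilities. Replace $v$ by $t-1$ copies, where copy $j$ has radius $\delta_j$ and weight $\varphi_{iv}(\delta_{j+1})-\varphi_{iv}(\delta_j)$ in color $i$. Let $S$ match $R$ in this instance, as in Theorem~\ref{thm:main}; we may assume $S\ne\emptyset$.

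Subtracting from $\varphi_{iv}(\delta_t)$ the weight of the copies that $R$ $1$-covers leaves $\varphi_{iv}(d(v,R))$. Subtracting instead the weight of the copies that $S$ $3$-covers leaves $\varphi_{iv}(\delta_j)$, where $j$ is least with $3\delta_j\ge d(v,S)$. This is at least $\varphi_{iv}(d(v,S)/3)$. Sum over $v$ and use that $S$ matches $R$.
\end{proof}

Taking $\varphi_{iv}(\delta)=a_i(v)\delta^q$ gives the last row of Table~\ref{tbl:results}. These are the group costs of socially fair clustering, for which Ghadiri, Singh and Vempala~\cite{GSV22} round the LP in polynomial time with factor $(5+2\sqrt6)^q$ and $k+c$ centers.

A fixed set cannot preserve the chances of individual clients. However, any lottery can be replaced by one that preserves these chances and is fair to the colors in every outcome.

\begin{theorem}
\label{thm:both}
For every $k$-lottery $R$ there is a $(k+2c+1)$-lottery $R'$ such that every outcome of $R'$ matches $R$ with dilation $3$, and
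\[
\Pr[d(v,R')\le3\delta]\ \ge\ \Pr[d(v,R)\le\delta]\qquad\text{for all }v\in C\text{ and }\delta\ge0.
\]
\end{theorem}
\begin{proof}
It suffices to treat the finitely many pairs $(v,\delta)$ with $\delta=d(v,f)$ for some $f$. Let $\mathcal S$ be the family of nonempty sets of size at most $k+2c+1$ that match $R$ with dilation $3$. It is nonempty by Theorem~\ref{thm:main}. If no distribution on $\mathcal S$ works, Farkas' lemma gives weights $\lambda_{v,\delta}\ge0$ with
\[
\sum_{(v,\delta):\,d(v,S)\le3\delta}\lambda_{v,\delta}\ <\ \sum_{(v,\delta)}\lambda_{v,\delta}\Pr[d(v,R)\le\delta]\qquad\text{for all }S\in\mathcal S.
\]
For each pair, add a copy of $v$ with radius $\delta$. Give it weight $\lambda_{v,\delta}$ in a new color and weight $0$ in the old colors. Theorem~\ref{thm:main} with $c+1$ colors yields a member of $\mathcal S$ that violates the displayed inequality.
\end{proof}

\section{Lower Bounds}
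\label{sec:lower}
Both examples use unit radii and disjoint unweighted colors. They apply to the LP as well, since lotteries give LP solutions. The second is the usual integrality gap construction for colorful covering.

\begin{theorem}
\label{thm:lower}
(a) For $c=2$ and every even $k$, there is a $k$-lottery that cannot be matched with dilation less than $3$ by fewer than $3k/2$ centers.\\
(b) For all $k$, $c$ and $\alpha\ge1$, there is a $k$-lottery that cannot be matched with dilation $\alpha$ by fewer than $k+c-1$ centers.
\end{theorem}
\begin{proof}
(a) We use the shortest-path metric of the following graph. The facilities are $f_1,\dots,f_k$ and $g_1,\dots,g_k$. For every pair $(i,j)$ there are $k$ red clients adjacent to both $f_i$ and $g_j$. Each $f_i$ also has one pendant red client, and each $g_j$ has one pendant blue client. With dilation less than $3$, a facility covers only its neighbors.

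The lottery opens all the $f_i$ or all the $g_j$, with equal probability. In expectation it covers $k^3+k/2$ red clients and $k/2$ blue clients. A set that misses both $f_i$ and $g_j$ for some pair covers at most $k^3$ red clients. So a set that matches the lottery contains one side entirely. To cover enough pendant clients, it also needs $k/2$ facilities of the other side.

(b) Place $k+c-1$ facilities at pairwise distance $\alpha+1$, with $c$ clients at each. The clients at facility $j$ have color $j$ if $j\le c$, and color $1$ otherwise. The lottery opens the last $k-1$ facilities and a uniformly random one of the first $c$. The expected coverage is $c(k-1)+1$ for color $1$, and $1$ for every other color. Matching it requires every facility.
\end{proof}

\section{Conclusions}
\label{sec:concl}
For every $c\ge2$, the least dilation at which a lottery can be replaced by one set, with a number of extra centers independent of $k$, is exactly $3$. At that dilation the number lies between $c-1$ and $2c-1$. Theorem~\ref{thm:two} shows that the lower bound is the truth for lotteries with two colors. Do $c-1$ extra centers always suffice?

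Our proof does not find the centers in polynomial time. Both the triangulation $\mathcal T$ and the complexes $X(\sigma)$ may be exponentially large, even for fixed $c$. Is there an efficient rounding with the guarantee of Theorem~\ref{thm:main}? By Corollary~\ref{cor:estimate} the corresponding gap problem is in $P$, so any obstacle would have to lie in the search problem.

\end{document}
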